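# Longest Descent Paths of Quasi M-convex Functions — Sharpness of the Enumeration Bound —

Claude

*Autonomous unpublished manuscript*

**Keywords:** quasiconvex function, discrete optimization, M-convex function, descent method, lower bound

**Abstract.** Murota and Shioura showed that a semistrictly quasi M-convex function can be minimized by repeating arbitrary improving exchanges. For $n$ variables and a domain of side length $L$, they bounded the number of exchanges by $(L+1)^{n-1}$, by counting the points of the domain. We show that this bound is essentially sharp when the exchanges are chosen adversarially. For each fixed $n\ge5$ it is attained up to a constant factor. For each fixed $L$ it is attained up to a factor polynomial in $n$, even by M-convex functions. As $n\to\infty$, the worst case is $(L+1)^{(1-o(1))n}$, uniformly in $L$.

## 1 Introduction

Convexity guarantees that a descent method stops only at a global minimum, but it does not say how soon. In linear programming, Klee and Minty [4] showed that improving pivots may pass through every vertex of a deformed cube. This paper studies the corresponding question in discrete convex analysis.

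Let $V$ be a set of $n$ elements, and let $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ have a nonempty effective domain $\operatorname{dom}f$. Write $\Delta f(x;v,u)=f(x-\chi_u+\chi_v)-f(x)$, where $\chi_v$ is the unit vector of $v$. The function $f$ is *M-convex* [6] if it satisfies

**(M-EXC)** $\forall x,y\in\operatorname{dom}f$, $\forall u\in\operatorname{supp}^+(x-y)$, $\exists v\in\operatorname{supp}^-(x-y)$: $\Delta f(x;v,u)+\Delta f(y;u,v)\le0$.

Murota and Shioura [8] call $f$ *semistrictly quasi M-convex* if it satisfies the weaker condition

**(SSQM)** $\forall x,y\in\operatorname{dom}f$, $\forall u\in\operatorname{supp}^+(x-y)$, $\exists v\in\operatorname{supp}^-(x-y)$: one of $\Delta f(x;v,u)$ and $\Delta f(y;u,v)$ is negative, or both are zero.

Their algorithm DESCENT_M [8, Section 4.2] repeatedly replaces $x$ by any $x-\chi_u+\chi_v$ of smaller value. Suppose that $\operatorname{dom}f$ has *side length* at most $L$, that is, $\|x-y\|_\infty\le L$ for all $x,y\in\operatorname{dom}f$. The domain lies in a hyperplane $x(V)=\text{const}$ and no point is visited twice. Hence fewer than $(L+1)^{n-1}$ exchanges are made.

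One might expect a much better bound. Steepest descent needs only $O(nL)$ iterations [8]; see also [9] for the M-convex case. Moreover, (SSQM) prevents a path from sweeping back and forth along neighboring lines. If the exchange from $u$ to $v$ is improving at $x+\chi_v-\chi_w$ with $w\ne u,v$, then it is also improving at $x$.

The aim of this paper is to show that the counting bound can nevertheless hardly be improved. Let $D(n,L)$ be the largest number of exchanges in a run of DESCENT_M, taken over all functions of $n$ variables with (SSQM) and side length at most $L$.

**Theorem 1.1.** *For $n\ge5$ and $L\ge1$,*
$$D(n,L)\ge\left\lfloor \frac{L}{80\,n\,11^{n-4}}\right\rfloor^{\,n-1}.$$
*Hence $D(n,L)=\Theta(L^{n-1})$ for each fixed $n\ge5$.*

**Theorem 1.2.** *For each fixed $L\ge1$ we have $D(n,L)\ge(L+1)^n/n^{O(1)}$ as $n\to\infty$. This lower bound is attained by M-convex functions.*

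**Corollary 1.3.** *For every $\varepsilon>0$ there is $n_0$ such that $D(n,L)\ge(L+1)^{(1-\varepsilon)n}$ for all $n\ge n_0$ and all $L\ge1$.*

**Remark 1.4.** These results concern the worst choice of improving exchanges, not the complexity of minimization. All our functions have M-convex domains, so the domain reduction method of [8] minimizes them in polynomial time. The order $\Theta(L^{n-1})$ also holds for $n=2$, trivially, and for $n=3$, by Example 3.3. We do not settle the case $n=4$, nor whether Theorem 1.1 holds for M-convex functions. □

Long improving paths have been studied for linear objectives on polytopes [2, 4] and for valued constraints [3]. We know of no published lower bound superlinear in $L$ under (M-EXC) or (SSQM). Several of our tools have precedents:

- Replaying an old path after adding a variable is the scheme of [4].
- Rhombus inequalities and interlacing are familiar from the theory of hives [5].
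- The well-separated paths of Section 6 are a form of difference-preserving codes [10].
- Combining many constraints, few of which act at any one point, is in the spirit of [1].

The main new ingredient is a five-variable function with a descent path through a constant fraction of its domain. Its construction uses the fact that (SSQM) depends only on signs.

Section 2 recalls the results we need, and Section 3 prepares two constructions. Section 4 gives the five-variable function, and Section 5 derives Theorem 1.1 from it. Section 6 proves Theorem 1.2 and Corollary 1.3.

## 2 Review of Fundamental Results

### 2.1 Definitions and Notation

We write $x(U)=\sum_{v\in U}x(v)$ and $t^+=\max\{t,0\}$. The *move* $u\to v$ takes $x$ to $x-\chi_u+\chi_v$. It *descends* if it strictly decreases the function. A *descent path* is a sequence of descending moves within the domain, and its *length* is the number of moves. Every descent path is an initial part of a run of DESCENT_M.

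For $x,y\in\operatorname{dom}f$, call $(u,v)\in\operatorname{supp}^+(x-y)\times\operatorname{supp}^-(x-y)$ a *good pair* if it satisfies the conclusion of (SSQM) and both exchanged points lie in $\operatorname{dom}f$. We shall maintain the following property.

**(SSQM⁺)** For all $x,y\in\operatorname{dom}f$, every $u\in\operatorname{supp}^+(x-y)$ belongs to a good pair.

Clearly (M-EXC) $\Rightarrow$ (SSQM⁺) $\Rightarrow$ (SSQM), and (SSQM⁺) makes $\operatorname{dom}f$ an M-convex set.

A *box slice* is a nonempty intersection of an integer interval with a hyperplane $x(V)=\text{const}$. If the domain is a box slice, then (SSQM) and (SSQM⁺) coincide.

### 2.2 Local Exchange and M-convex Functions

**Theorem 2.1** ([8, Theorems 3.24 and 3.26 (i)]). *Let $\operatorname{dom}f$ be a box slice. Each of (M-EXC) and (SSQM) holds as soon as it holds for all $x,y$ with $\|x-y\|_1=4$.*

A function is *M$^\natural$-convex* if it becomes M-convex when a variable equal to minus the sum of its variables is added.

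**Theorem 2.2** (see [6, 7]).

(i) *A sum of M$^\natural$-convex functions of disjoint groups of variables, restricted to a box slice on which it is finite, is M-convex.*

(ii) *Let $c_j$ $(j\in J)$ be real functions on a finite set, and let $k\ge|J|$. The function*
$$X\mapsto\min\Big\{\sum_{j\in J}c_j(e_j)\ \Big|\ e_j\in X \text{ distinct}\Big\}$$
*is M-convex on the $k$-element subsets $X$.*

Two points of $\mathbf Z^2$ are *adjacent* if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. Adjacent points $y,y'$ have two common neighbors $w,w'$. The *rhombus inequality* for $g:\mathbf Z^2\to\mathbf R$ at the edge $yy'$ is
$$g(w)+g(w')\ge g(y)+g(y').$$
Adding two such inequalities gives convexity along a lattice line. By Theorem 2.1, $g$ is therefore M$^\natural$-convex on a rectangle if the inequalities hold for all rhombi meeting that rectangle. In coordinates $(\alpha,\beta)$, they hold for every convex function of $\alpha$, of $\beta$, or of $\alpha+\beta$.

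## 3 Two Constructions

### 3.1 Gluing of Quasi M-convex Functions

**Lemma 3.1.** *Let $U$ and $W$ be disjoint. Let $f$ on $\mathbf Z^{U\cup\{*\}}$ and $g$ on $\mathbf Z^{W\cup\{*\}}$ satisfy (SSQM⁺), with bounded domains in the hyperplanes of coordinate sum zero. For $x(U\cup W)=0$ put*
$$f'(x)=f(x|_U,\,x(W))+M\,g(x|_W,\,x(U)).$$
*For large $M$, the function $f'$ satisfies (SSQM⁺), and every move within $\operatorname{dom}f'$ that decreases $g$ descends.*

*Proof.* Take $M$ so large that any nonzero change of $g$ determines the sign of the change of $f'$. Let $x,y\in\operatorname{dom}f'$ and $u\in\operatorname{supp}^+(x-y)\cap U$. Take a good pair $(u,v)$ for $f$.

If $v\in U$, the argument of $g$ does not change, so the pair is good for $f'$.

If $v=*$, then $x(U)>y(U)$, so there is a good pair $(*,w)$ for $g$. The move $u\to w$ performs both exchanges, and both exchanged points lie in $\operatorname{dom}f'$. If one of the two differences of $g$ is negative, so is the corresponding difference of $f'$. Otherwise both vanish, and $f'$ has the same differences as $f$. Thus $(u,w)$ is good.

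For $u\in W$, choose the two pairs in the opposite order. □

### 3.2 Functions on Hexagonal Rings

Put
$$N(\alpha,\beta)=\max\{|\alpha|,|\beta|,|\alpha+\beta|\}=\tfrac12(|\alpha|+|\beta|+|\alpha+\beta|).$$
The set $\{N=r\}$ is *ring $r$*. Its corners, in counterclockwise order, are
$$(r,0),\ (0,r),\ (-r,r),\ (-r,0),\ (0,-r),\ (r,-r).$$
The six rays through the corners divide the plane into six closed sectors.

**Lemma 3.2.** *Let $g:\mathbf Z^2\to\mathbf R$. In each sector fix a direction along the sides, and let $d^r_1,\dots,d^r_r$ be the successive differences of $g$ along the side of ring $r$. Suppose that in every sector*
$$d^{r+1}_i\le d^r_i\le d^{r+1}_{i+1}\qquad(1\le i\le r).\tag{3.1}$$
*Then on any bounded region, $g+MN^2$ satisfies the rhombus inequalities for all large $M$.*

*Proof.* For an edge of ring $r$, the common neighbors lie on rings $r-1$ and $r+1$. For an edge along a ray from ring $r$ to ring $r+1$, both lie on ring $r+1$. In both cases $N^2$ satisfies the inequality strictly, so a large $M$ suffices.

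For the other edges, let $y_0,\dots,y_r$ and $w_0,\dots,w_{r+1}$ be the sides of rings $r$ and $r+1$ in one sector. The remaining edges, for $1\le i\le r$, are:

- $y_{i-1}w_i$, with common neighbors $w_{i-1}$ and $y_i$;
- $y_iw_i$, with common neighbors $y_{i-1}$ and $w_{i+1}$.

Here $N^2$ gives equality, and the inequalities for $g$ are (3.1). □

**Example 3.3.** For $y$ on ring $r\ge1$, let $\theta(y)$ be the number of counterclockwise steps from $y$ to $(1-r,r)$. Put $\theta(0,0)=0$. Each counterclockwise step decreases $\theta$ by one, except for the step
$$(1-r,r)\to(-r,r),$$
which increases it by $6r-1$. We call this step the *seam*.

The differences along a side are $(-1,\dots,-1)$ or $(-1,\dots,-1,6r-1)$, so (3.1) holds. For large $M$, the function $\theta+MN^2$ decreases along a spiral through all points of a given hexagon. The spiral avoids the seam by stepping from $(1-r,r)$ to $(1-r,r-1)$. Thus $D(3,L)=\Theta(L^2)$. □

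**Example 3.4.** Let $w$ be a positive integer. Put $h_w(\alpha,\beta)=(-\alpha-\beta-w)^+$ if $\alpha\le0$, and $h_w(\alpha,\beta)=0$ otherwise.

In the three sectors with $\alpha\le0$, this is a convex function of $\alpha+\beta$. In the sector with sides $\beta=-r$, its differences in the direction of increasing $\alpha$ are $(-(r-w)^+,0,\dots,0)$. It vanishes in the other two sectors. Hence (3.1) holds. □

## 4 A Quasi M-convex Function of Five Variables

### 4.1 Definition of the Function

Let $V=\{o,p,q,a,b\}$. We use the same letters for the coordinates of $x$. Fix integers $\delta\ge1$ and $\Lambda\ge40\delta$. The domain is the box slice given by $x(V)=0$ and
$$|a|,|b|\le\Lambda,\qquad |p|\le5\Lambda,\qquad -5\Lambda\le q\le3\Lambda+5\delta,\qquad -3\Lambda-2\delta\le o\le5\Lambda .$$
Put
$$d=-o-3\Lambda=p+q+a+b-3\Lambda,\qquad \lambda=\min\{-p,\delta\}.$$
Note that $d\le2\delta$ on the domain. With $h=h_{5\delta}$, define
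$$
\begin{aligned}
F_1(p,q)&=H_1N(p,q)^2+4\theta(p,q),\\
F_2(a,b)&=10H\,N(a,b)+100\Lambda\big(h(a,b)+MN(a,b)^2\big)+2(a+b)+|b|,\\
K(x)&=\begin{cases}7H(d-\lambda)^++5H(d-2\delta+\lambda)^+&(p\le0),\\ 0&(p\ge1),\end{cases}
\end{aligned}
$$
and let $F=F_1+F_2$ and $f=F+K$.

The constants are chosen in the following order.

1. $M$ is given by Lemma 3.2 and Example 3.4.
2. $H\ge1$ exceeds the oscillation of $F_2-10HN(a,b)+4\theta(p,q)$ on the domain.
3. $H_1$ is large enough for Lemma 3.2 to apply to $F_1$. It also exceeds $20H$ plus the sum of the oscillations of all other terms of $f$.

By Theorem 2.2 (i), $F$ is M-convex. Any move that decreases $N(p,q)$ descends for both $F$ and $f$.

The path will work as a counter with four digits. From fastest to slowest, they are the position of $(p,q)$ on its ring, the position of $(a,b)$ on its ring, $N(a,b)$, and $N(p,q)$. The difficulty is to restore $\delta$ units of $N(a,b)$ while spending only a bounded number of units of $N(p,q)$. The term $K$ does this. It jumps by up to $14\delta H$ in one move, yet it changes very few signs.

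### 4.2 Semistrict Quasi M-convexity

Define subsets of the domain by
$$\Omega=\{p\le0,\ d\ge0\},\qquad Z=\{d>\delta,\ d-p>2\delta\}.$$
Since $d\le2\delta$, every point of $Z$ has $p\le-1$. Also, $Z$ is the set where the second term of $K$ is positive.

On $\Omega$, the bounds on $a,b,q$ give $p+q\ge\Lambda$ and $a+b\ge-5\delta$. Hence
$$N(p,q)=q,\qquad\theta(p,q)=p+q-1,\qquad h(a,b)=0\qquad\text{on }\Omega.\tag{4.1}$$

**Lemma 4.1.** *The differences of $f$ and $F$ have the same sign on every move, except for the following moves and their inverses.*

(A) *A move $p\to q$ from a point with $p=1$ and $d\ge1$. It decreases $F$ and increases $f$.*

(B) *A move $j\to o$, with $j\in\{a,b\}$, that starts in $Z$ and increases $N(a,b)$. It increases $F$ and decreases $f$.*

*Proof.* We need only consider moves with $K\ne0$ at some end. That end has $p\le0$ and $d\ge1$. The other end either has $p=1$ or lies in $\Omega$.

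In the first case, orient the move as $p\to v$, starting from $p=1$. If $v\ne q$, it decreases $N(p,q)$. If $v=q$, then $\Delta F=-4$ and $\Delta K=7Hd$, which gives (A).

Now let both ends lie in $\Omega$. If the move involves $q$, its sign is decided by the term $H_1q^2$. Up to inversion, the other moves are listed in Table 1, where $j\in\{a,b\}$.

**Table 1:** Moves within $\Omega$ that do not involve $q$

| Move | $\Delta F$ | $\Delta K$ |
|---|---|---|
| $a\to b$ | arbitrary | $0$ |
| $p\to o$ | $-4$ | $\le0$ |
| $p\to j$ | $<0$ or $>9H$ | in $[-7H,0]$ |
| $j\to o$, $N(a,b)$ not increased | $<0$ | $\le0$ |
| $j\to o$, $N(a,b)$ increased | in $(9H,11H)$ | $-12H$ from $Z$, otherwise in $[-7H,0]$ |

For the column $\Delta F$, use (4.1). Adding a unit to $j$ without changing $N(a,b)$ increases $F_2$ by 1, 2 or 3. A change of $N(a,b)$ contributes $\pm10H$, and the other terms contribute less than $H$ in absolute value.

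For the column $\Delta K$, there are three nontrivial cases.

- The move $p\to o$ decreases $d$ by one and increases $\lambda$ by zero or one. Neither term of $K$ increases.
- The move $p\to j$ keeps $d$ fixed and increases $\lambda$ by zero or one. If the second term increases, then initially $\lambda<\delta$ and $d\ge2\delta-\lambda>\lambda$. The first term then decreases by $7H$.
- The move $j\to o$ decreases $d$ by one. The second term decreases exactly when the move starts in $Z$, and then the first term decreases too.

Thus the sign changes only in case (B). □

**Theorem 4.2.** *The function $f$ satisfies (SSQM⁺).*

*Proof.* By Theorem 2.1, it suffices to take $x,y$ with $\|x-y\|_1=4$ and show that every element of the support of $x-y$ lies in a good pair. Call the exchanges at $x$ and $y$ that occur in (SSQM) *relevant*. If no relevant move is exceptional in Lemma 4.1, the claim follows from the M-convexity of $F$.

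*Case 1: some relevant move is of type (B), or its inverse.* Then $x-y=\pm(\chi_j-\chi_o)+\chi_u-\chi_v$ for some $u,v$. Let $I$ be the set of domain points lying coordinatewise between $x$ and $y$.

On $I$, the coordinate $p$ takes at most two consecutive values, and $d$ varies by at most two. Since $I$ meets $Z$, we have $I\subseteq\Omega$. Moreover, either $p\le-\delta$ throughout $I$, or $p\ge-\delta$ throughout $I$. Put $\ell=d-\delta$ in the first case and $\ell=d-p-2\delta$ in the second. Then $Z\cap I=\{\ell>0\}\cap I$.

Consider the function
$$G=H_1q^2+4(p+q-1)+F_2(a,b)+7Hd+6Hp+5H\ell^+ .$$
Here $\ell^+$ is a convex function of $o$ or of $o+p$. So $G$ is M-convex by Theorem 2.2 (i), applied to the groups $\{o,p\}$, $\{q\}$ and $\{a,b\}$.

On $I$ we have $G-F=7Hd+6Hp+5H\ell^+$, by (4.1). This difference changes by

- $0$ on $a\to b$;
- a negative amount on $p\to o$;
- $-6H$ or $-H$ on $p\to j$;
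- $-12H$ on $j\to o$ from $Z$, and $-7H$ on the other moves $j\to o$.

These values obey the last column of Table 1. Moves involving $q$ are again decided by $H_1q^2$. Thus $G$ and $f$ have the same signs on all moves within $I$, and the claim follows.

*Case 2: Case 1 does not occur, and some relevant move is of type (A), or its inverse.* After interchanging $x$ and $y$ if necessary,
$$x-y=\chi_p-\chi_q+\chi_u-\chi_v .$$
Only the pair $(p,q)$ can be good for $F$ without being good for $f$. So it suffices to find good pairs containing $p$ and $q$.

If the move from $y+\chi_p-\chi_q$ to $y$ is of type (A), then $q\to p$ descends at $y$, and $(p,q)$ is good. Otherwise the move $p\to q$ at $x$ is of type (A), so $x(p)=1$ and $d(x)\ge1$.

If $u=p$, then $y(p)=-1$. The move $q\to p$ at $y$ decreases $N(p,q)$, and again $(p,q)$ is good.

If $u\ne p$, then $y(p)=0$. Since the move into $y$ is not of type (A), we have $d(y)\le0<d(x)$. Hence $v=o$ and $u\in\{a,b\}$. Both $p\to o$ at $x$ and $q\to u$ at $y$ decrease $N(p,q)$. Thus $(p,o)$ and $(u,q)$ are good. □

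### 4.3 A Long Descent Path

Put $r_0=3\Lambda+5\delta$. Below, $r$ is one of $r_0,r_0-2,\dots,r_0-2(\delta-1)$. To *follow ring $r$* means to move $(p,q)$ counterclockwise with $(a,b)$ fixed. Away from the seam, each such move decreases $F$ by 4.

We describe three procedures and check that all their moves descend.

**Procedure LAP.** Assume $p=-r$, $0\le q\le r$, $a\le -6\delta$ and $0\le b<\delta$. Follow ring $r$ to $(1-r,r)$, and cross the seam by the move $p\to b$.

Throughout, $a+b\le-5\delta$, so $d\le0$ and $K=0$. The last move keeps $N(a,b)$ fixed and decreases $h$ by one. It therefore changes $f$ by $4(6r-1)+3-100\Lambda<0$. A lap has at least $5r$ moves. It ends at $(p,q)=(-r,r)$ and increases $b$ by one.

**Procedure TURN.** Assume $p=-r$, $\Lambda\le q\le r$, $a=-\rho$ and $0\le b\le\rho$, where $6\delta<\rho\le7\delta$. Make the following moves.

| Repeated move | Until $(a,b)$ equals | Reason for descent |
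|---|---|---|
| $q\to b$ | $(-\rho,\rho)$ | $\Delta F\le-4+3$ |
| $q\to a$ | $(0,\rho)$ | $\Delta F=-4+2$ |
| $b\to a$ | $(\rho,0)$ | $\Delta F=-1$ |
| $b\to o$ | $(\rho,-\rho)$ | $\Delta F=-1$ |
| $a\to o$ | $(1,-\rho)$ | $\Delta F=-2$ |
| $a\to b$ (once) | $(0,1-\rho)$ | $N(a,b)$ decreases |
| $a\to b$ | $(1-\rho,0)$ | $\Delta F=-1$ |

The coordinate $q$ decreases by at most $14\delta$ and stays nonnegative. Since $p+q\le0$, we have $K=0$ throughout.

**Procedure RESTORE.** Assume $(p,q)=(-r,r)$ and $(a,b)=(-6\delta,\delta)$. Put $s=3\Lambda+2\delta-r$, so that $-3\delta\le s\le-\delta-2$.

Step 1: Repeat $q\to b$ until $a+b=s$. These moves descend as in TURN.

Step 2: Follow ring $r$ to $(1,r-1)$. Every point on the way has $p+q\le0$ or $p\ge1$, so $K=0$. Also $d\le r+s-3\Lambda=2\delta$, with equality at the end.

Step 3: Make $\delta+1$ moves $p\to b$. The first decreases $N(p,q)$ to $r-1$. The others lie in $\Omega$, and they keep $N(a,b)$ fixed because $a+b$ stays negative. So they descend by Table 1. Now $p=-\delta$ and $d=2\delta$.

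Step 4: Make $\delta$ moves $a\to o$. All are of type (B). Now $a=-7\delta$ and $0\le b\le6\delta$.

Step 5: Follow ring $r-1$ to $(2-r,r-1)$, and make one move $q\to o$. The former moves are of the form $p\to o$ and descend by Lemma 4.1. The last move decreases $N(p,q)$ and ends at the corner $(2-r,r-2)$ of ring $r-2$. □

A *round* starts with $p=-r$, $\Lambda\le q\le r$, $a=-7\delta$ and $0\le b\le7\delta$. It performs $\delta$ times one TURN followed by $\delta$ laps. This leads to $(p,q)=(-r,r)$ and $(a,b)=(-6\delta,\delta)$. It then performs RESTORE, which establishes the starting condition for $r-2$.

The path $P$ starts at $(p,q,a,b)=(-r_0,\Lambda,0,-7\delta)$ and has three parts.

1. It repeats $a\to b$ until $b=0$.
2. It performs $\delta$ rounds.
3. It repeats $q\to b$ until $b=7\delta$, and then $q\to o$ until $q=\Lambda$.

The moves in parts 1 and 3 are of kinds already checked. Along $P$ we have $N(a,b)\le7\delta$, $N(p,q)\le r_0$ and $d\le2\delta$, so $P$ stays in the domain. It contains $\delta^3$ laps. Therefore
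$$P\text{ is a descent path of length at least }\delta^4.\tag{4.2}$$

We also need a short descent path $Q$. It keeps $(p,q)=(-r_0,\Lambda)$ and takes $(a,b)$ from $(0,7\delta)$ through $(7\delta,0)$ to $(7\delta,-7\delta)$, as in TURN.

## 5 Descent Paths in Fixed Dimension

We now gain one more factor in length for each added variable. Keep $\Lambda$ fixed. A *shuttle of size $R$* consists of a function $f$, a point $x^\circ\in\operatorname{dom}f$, distinct elements $u,u',o\in V$, and descent paths $P,Q$, with the following properties.

**(S1)** $f$ satisfies (SSQM⁺) and has a bounded domain in the hyperplane $x(V)=0$. The domain contains every integer point of that hyperplane with $\|x-x^\circ\|_1\le\Lambda$. Also $x^\circ(u)=x^\circ(u')=0$.

**(S2)** For some integer $B$ with $1\le B\le R$, the coordinate $x(u)$ goes from $-B$ to $B$ along $P$, and from $B$ to $-B$ along $Q$. On both paths, $|x(u)|\le B$ and $|x(u')|\le R$.

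**(S3)** The four ends of $P$ and $Q$ are within $\ell_1$-distance $R$ of $x^\circ$.

Section 4 provides a shuttle of size $40\delta$. Take $u=b$, $u'=a$ and $B=7\delta$, and let $x^\circ$ have $(p,q,a,b)=(-r_0,\Lambda,0,0)$.

**Lemma 5.1.** *From a shuttle of size $R\le\Lambda/11$ one obtains a shuttle of size $11R$ with one more variable, whose first path is at least $R$ times as long as $P$. The maximum of $\|x\|_\infty$ over the domain grows by at most $\Lambda$.*

*Proof.* Let $S=\theta+M_0N^2$. Take $M_0$ so large that, on the bounded region used below, $S$ satisfies the rhombus inequalities and decreases whenever $N$ does. For each $\alpha$, the function $S(\alpha,\cdot)$ then decreases up to $\beta=0$ and increases afterwards. Insert a flat strip by putting
$$E(\alpha,\beta)=S(\alpha,\tau(\beta)),\qquad\tau(\beta)=(\beta-B)^+-(-\beta-B)^+ .$$

**Claim:** $E$ satisfies the rhombus inequalities.

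[Proof of Claim] Write $\partial(\alpha,\beta)=E(\alpha,\beta+1)-E(\alpha,\beta)$. The three types of inequality are
$$\partial(\alpha,\beta)\le\partial(\alpha+1,\beta),\qquad\partial(\alpha+1,\beta)\le\partial(\alpha,\beta+1),$$
$$E(\alpha+1,\beta+1)-E(\alpha,\beta+1)\le E(\alpha+2,\beta)-E(\alpha+1,\beta).$$
The difference $\partial$ is negative for $\beta<-B$, zero for $-B\le\beta<B$, and positive for $\beta\ge B$. Each of the first two inequalities either follows from these signs or is inherited from $S$. The third is inherited if $\tau(\beta+1)\ne\tau(\beta)$. Otherwise it is the convexity of $S$ in $\alpha$. [End of Claim]

Add an element $z$, and put $U=V\setminus\{u\}$. For $x\in\mathbf Z^{V\cup\{z\}}$ with coordinate sum zero, let $\pi x\in\mathbf Z^V$ be obtained by adding $x(z)$ to $x(u)$. Write $(\alpha,\beta)=(x(z),x(U))$, so that $(\pi x)(u)=-\beta$. Define
$$f'(x)=f(\pi x)+M'E(\alpha,\beta)\qquad(\pi x\in\operatorname{dom}f,\ |\alpha|\le\Lambda).$$
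By Lemma 3.1, for large $M'$ the function $f'$ satisfies (SSQM⁺), and every move that decreases $E$ descends. Property (S1) holds at $(x^\circ,0)$.

The function $E$ does not depend on $\beta$ in the strip $|\beta|\le B$. So $P$ and $Q$, run with $x(z)$ fixed, are descent paths of $f'$.

For $r=3R,3R-1,\dots,2R+1$, move $(\alpha,\beta)$ as follows.

1. Run $Q$, from $(r,-B)$ to $(r,B)$.
2. Make $r$ steps $(-1,1)$, then $r-1$ steps $(-1,0)$, then $r$ steps $(0,-1)$.
3. Run $P$, from $(1-r,B)$ to $(1-r,-B)$.
4. Make $r-1$ steps $(1,-1)$, then $r-1$ steps $(1,0)$, then $r-1$ steps $(0,1)$. This ends at $(r-1,-B)$.

Parts 2 and 4 follow the spiral of Example 3.3, so each of their steps decreases $E$. A step that increases $\beta$ may add its unit to any element of $U$. A step that decreases $\beta$ may remove its unit from any element of $U$.

We use this freedom to bring $x|_U$ from the end of one of $P,Q$ to the start of the other. By (S3), this needs at most $R$ additions and equally many removals. The remaining additions and removals are made at $o$ and cancel. Meanwhile $x(u')$ stays in $[-R,R]$.

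We extend the resulting path at both ends.

- At the beginning, add at most $2R$ steps $(0,1)$ on the line $\alpha=3R$. They raise $x(u')$ from $-R$ to its value at the start of $Q$.
- At the end, run $Q$ once more, at $\alpha=2R$. Then make at most $2R$ steps $(-1,1)$ that raise $x(u')$ to $R$.

Call this path $P'$. It contains $R$ copies of $P$.

Let $Q'$ consist of $2R$ moves $u'\to u$ with $\alpha=-2R$, starting from
$$x|_U=x^\circ|_U+R\chi_{u'}+(B+R)\chi_o .$$
It takes $\beta$ from $B+2R$ to $B$, so it decreases $E$. It takes $x(u')$ from $R$ to $-R$.

Along $P'$ and $Q'$ we have $|x(z)|\le3R$ and $|x(u)|=|\alpha+\beta|\le4R$. Outside the copies of $P$ and $Q$, we also have $\|(x-x^\circ)|_U\|_1\le4R$. Those points are thus within distance $11R\le\Lambda$ of $(x^\circ,0)$, and they lie in $\operatorname{dom}f'$.

We have obtained a shuttle of size $11R$, with the roles of $u$ and $u'$ interchanged and with $B$ replaced by $R$. The last assertion follows from $|x(z)|\le\Lambda$. □

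*Proof of Theorem 1.1.* Put $\delta=\lfloor L/(80n\,11^{n-4})\rfloor$. We may assume $\delta\ge1$. Take $\Lambda=40\cdot11^{n-4}\delta$, and apply Lemma 5.1 to the shuttle of Section 4 a total of $n-5$ times. The final shuttle has size $\Lambda/11$.

Its domain lies in $[-n\Lambda,n\Lambda]^n$, so the side length is at most $L$. Each application multiplies the path length by at least $\delta$. By (4.2), the final path has length at least $\delta^{n-1}$. □

## 6 Descent Paths in High Dimension

### 6.1 Fixed Side Length

Write $\operatorname{dist}(x,y)=\|x-y\|_1/2$. A path of moves $x_0,x_1,\dots$ is *well separated* if
$$\operatorname{dist}(x_i,x_j)\ge\min\{|i-j|,15\}\qquad\text{for all }i,j.$$

**Lemma 6.1.** *Let $x_0,\dots,x_{4T-1}$ be a well-separated path in $\mathcal B=\{x\in\{0,\dots,L\}^V\mid x(V)=k\}$ on which $\|x\|_2$ is constant. Then it is a descent path of an M-convex function with domain $\mathcal B$.*

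*Proof.* Represent $x\in\mathcal B$ by the $k$-element set $X(x)=\{(v,i)\mid1\le i\le x(v)\}$. Then $|X(x)\setminus X(y)|=\operatorname{dist}(x,y)$. Put $X_i=X(x_i)$, and let $e_i$ be the element of $X_i\setminus X_{i-1}$. During any 15 consecutive moves, no element changes its membership twice.

For $0\le j<T$, put $S_j=X_{4j}\cup\dots\cup X_{4j+3}$ and
$$c_j(e)=\begin{cases}4\cdot5^{-j}&(e\in X_{4j}),\\ (4-t)5^{-j}&(e=e_{4j+t},\ t=1,2,3),\\ 0&(e\notin S_j).\end{cases}$$

**Claim:** $|S_i\cap S_j|\le k-5$ whenever $j\ge i+2$.

[Proof of Claim] If $j\le i+3$, all sets involved occur within 15 moves. Hence $S_i\cap S_j=X_{4i+3}\cap X_{4j}$, which has at most $k-5$ elements. If $j\ge i+4$, then $|X_{4i+3}\cap X_{4j}|\le k-13$. Since $|S_i|=|S_j|=k+3$, we get $|S_i\cap S_j|\le k-7$. [End of Claim]

For a set $A$ with at least $k-2$ elements, let $J(A)=\{j: |A\setminus S_j|\le1\}$. If $i,j\in J(A)$, then $|S_i\cap S_j|\ge k-4$. So $J(A)$ consists of at most two indices, and they are consecutive.

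Let $\varphi_J$ be the function of Theorem 2.2 (ii) for the costs $c_j$ $(j\in J)$. Put $\varphi(X)=\varphi_{J(X)}(X)$, so that $0\le\varphi\le8$.

Suppose $A\subset X$ with $|A|=k-2$. Then $J(X)\subseteq J(A)$. Each $j\in J(A)\setminus J(X)$ has two elements of zero cost in $X$, so it can be assigned at no cost. Therefore
$$\varphi(X)=\varphi_{J(A)}(X)\qquad\text{for all $k$-element sets }X\supset A.\tag{6.1}$$

Define $f(x)=\varphi(X(x))+8\|x\|_2^2$ on $\mathcal B$. We check (M-EXC) for $\|x-y\|_1=4$.

- Suppose $x-y\in\{0,\pm1\}^V$. Then exchanges between $x$ and $y$ correspond to exchanges between $X(x)$ and $X(y)$, and they preserve $\|x\|_2^2+\|y\|_2^2$. Apply (6.1) with $A=X(x)\cap X(y)$, together with Theorem 2.2 (ii).
- Otherwise some coordinate differs by two. Every exchange involves that coordinate and decreases $\|x\|_2^2+\|y\|_2^2$ by at least two. This compensates for any change of $\varphi$.

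By Theorem 2.1, $f$ is M-convex.

Finally consider $X=X_{4j+t}$ with $0\le t\le3$. We have $j\in J(X)$. The minimum of $c_j$ on $X$ is $(4-t)5^{-j}$. It is attained at $e_{4j+t}$ if $t\ge1$, and at every element if $t=0$.

The index $j-1$ belongs to $J(X)$ only if $t=0$, and then $e_{4j}$ serves it at no cost. The index $j+1$ belongs to $J(X)$ only if $t=3$. It is then served at no cost by the next element to leave, which differs from $e_{4j+3}$. Hence $\varphi(X_{4j+t})=(4-t)5^{-j}$, and this decreases strictly along the path. □

*Proof of Theorem 1.2.* Put $\mu=\lceil34\log_2n\rceil$ and $m=n-34\mu$. Let $n$ be so large that $m>L$.

Take a vector in $\{0,\dots,L\}^m$ in which the $L+1$ values occur as equally often as possible. Let $\mathcal A$ be the set of its rearrangements. This is a largest rearrangement class, so
$$|\mathcal A|\ge(L+1)^m/(m+1)^L .$$

Interchanging two entries that differ by one is a move. Such moves connect $\mathcal A$, because every unsorted vector of $\mathcal A$ has two such entries in the wrong order. Traversing a spanning tree gives a walk $A_0,A_1,\dots$ that visits each member of $\mathcal A$ at least once and at most $n^2$ times.

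For each $i$, fewer than $n^{34}$ other indices $j$ satisfy $\operatorname{dist}(A_i,A_j)\le16$. So we can greedily choose labels $\kappa_i\in\{0,1\}^\mu$ that differ for every such pair of indices.

Divide the remaining $34\mu$ variables into 17 registers. A register stores a label $\kappa$ as $(\kappa,\mathbf1-\kappa)$, so changing one bit is a move. Start at $A_0$, with $\kappa_0$ in every register. In stage $i$, move from $A_{i-1}$ to $A_i$. Then rewrite the registers in a fixed order from $\kappa_{i-1}$ to $\kappa_i$, one differing bit at a time. The Euclidean norm is constant along this path.

To see that the path is well separated, take two of its points, with first parts $A_i$ and $A_j$. We may assume $\operatorname{dist}(A_i,A_j)\le14$. Suppose first that, between the two points, neither the first part nor any register is changed in two different stages. Then no variable changes twice, and the distance equals the number of moves.

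Otherwise every register is changed between the two points. At least 15 registers are not in the middle of a rewrite at either point. Such a register holds $\kappa_{i'}$ at one point and $\kappa_{j'}$ at the other, where $i'\in\{i-1,i\}$, $j'\in\{j-1,j\}$ and $i'\ne j'$. Since $\operatorname{dist}(A_{i'},A_{j'})\le16$, these labels differ. Hence the two points are at distance at least 15.

After discarding at most three points, Lemma 6.1 gives a descent path of length at least $|\mathcal A|-4$. For fixed $L$, this is at least $(L+1)^n/n^{O(1)}$. □

### 6.2 A Uniform Bound

*Proof of Corollary 1.3.* Fix $k\ge5$ with $(k-4)/(k-1)>1-\varepsilon$. By Theorem 1.2, we may assume that $L$ exceeds a constant depending on $k$. Put $\ell=\lfloor L/4\rfloor$.

Section 5 gives a shuttle on a set $W$ of $k$ variables, with function $f$, domain in $[-\ell,\ell]^W$, and a path $P$ of length at least $c_k\ell^{k-1}$ for some $c_k>0$. Its size is $R=\Lambda/11$. By (S1) and (S3), we can return from the end of $P$ to its start, through $x^\circ$ and within $\operatorname{dom}f$. This takes at most $2R\le\ell$ moves, each involving $o$. These moves need not descend.

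Suppose $g$ satisfies (SSQM⁺), has a bounded domain of coordinate sum zero, and confines a variable $v$ to $[-\ell,\ell]$. Suppose also that $v$ changes $T$ times along a descent path of $g$. Replace $v$ by a new copy of $W$, and define
$$g'(x)=M\,g\big(x\text{ outside }W,\ x(W)\big)+f\big(x|_W-x(W)\chi_o\big).$$
For large $M$, two applications of Lemma 3.1 show that $g'$ satisfies (SSQM⁺). The first splits $o$ into two variables, using the zero function on a box slice. The second attaches $g$. The new variables lie in $[-2\ell,2\ell]$.

A move of the old path that increases $v$ can be carried out so that the argument of $f$ stays fixed or makes any feasible move $o\to w$. A move that decreases $v$ likewise allows any feasible move $w\to o$. All these choices descend for $g'$.

Among any $2\ell+1$ consecutive changes of $v$, both directions occur. So $3\ell^2$ changes suffice to return to the start of $P$, and we can run $P$ at least $T/(3\ell^2)$ times. Every move of $P$ changes a variable in $W\setminus\{o\}$. One of these variables therefore changes at least
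$$\frac{T}{3\ell^2}\cdot\frac{c_k\ell^{k-1}}{k}\ \ge\ T(L+1)^{k-4}$$
times, and it is confined to $[-\ell,\ell]$.

Start with $g=f$ and iterate. Each repetition adds $k-1$ variables, and unused variables can be fixed at zero. Hence
$$D(n,L)\ge(L+1)^{(k-4)\lfloor(n-1)/(k-1)\rfloor}.$$
For all sufficiently large $n$, this is at least $(L+1)^{(1-\varepsilon)n}$. □
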